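\documentclass[11pt]{article}
\usepackage[margin=23.4mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\SC}{\mathit{SCORE}}
\newcommand{\CO}{\mathit{CORE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Friendly rivalry under perception errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A friendly rival is a strategy that, in the limit of rare errors, cooperates fully with itself and cannot be outperformed by any co-player. Such strategies are known when errors arise in execution. We ask whether they exist when players also misread each other's actions at a comparable rate. We consider infinitely repeated games without discounting, and strategies that are not tuned to the error rates. For the two-player donation game, we prove that no memory-$n$ strategy is a friendly rival, however large $n$ is. Yet a friendly rival does exist. It is deterministic and has eleven states, and a version with $3N+5$ states works in groups of any size $N$. It observes only whether actions were consistent and whether its own action came out as intended. It forgives inconsistencies, but keeps a hidden score that only its own mistakes can clear. Both features are necessary in the two-player game. A finite-state strategy fails if a long enough run of mutual cooperation erases its past, and a strategy of any complexity fails if it observes consistency alone. A small summary of the whole history can thus achieve what no record of recent rounds can.
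\end{abstract}

\section*{Introduction}
Repeated interactions allow individuals to reward cooperation and to answer defection in kind \cite{trivers}. The strategies that do so fall largely into two classes \cite{partners}. Partners, such as Generous Tit-for-Tat and Win-Stay, Lose-Shift ($WSLS$), sustain cooperation despite mistakes, but allow a defector to earn more than they do \cite{gtft,wsls}. Rivals, such as Tit-for-Tat and extortionate strategies, never fall behind, but cooperate poorly with themselves once mistakes occur \cite{wsls,press}.

The two virtues can be combined. Yi, Baek and Choi found a memory-$2$ strategy that has both \cite{yi}. Murase and Baek constructed further such \emph{friendly rivals}, for pairs and for groups, and showed that they are evolutionarily robust for every population size and selection strength \cite{capri,group}. These strategies are designed for errors in execution. Everyone sees who defected, so the player who erred can make amends.

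Errors in perception remove this common ground, and they are a known obstacle to strategies based on contrition \cite{contrition}. Suppose that one player mistakes a cooperation for a defection. To draw level, she must now defect once more than her co-player does. To him this defection is unprovoked, and he must return it. The accounts of the two players cannot both balance. Yi et al.\ noted that their strategy tolerates misperceptions if these are much rarer than execution errors \cite{yi}. To our knowledge, no friendly rival has been found for the case in which the two are comparably frequent.

A different line of work dispenses with blame. All-or-none strategies ($AoN_k$) ask only whether the players acted alike in recent rounds \cite{aon}. Zhang, Lin, Zhou and Wang recently proposed coordinated reciprocity ($\CO$), which accumulates such agreements in a counter \cite{core}. Like cumulative reciprocity ($CURE$) \cite{cure}, it replaces a record of the last $n$ rounds by a summary of the whole history. $\CO$ has the larger basin of attraction against many competitors, though not against all of them \cite{core}. This leaves two questions. Is there a summary strategy that holds its own against every competitor? And are summaries merely cheaper than memory-$n$ strategies, or can they do something that no memory-$n$ strategy can?

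Here, we answer both questions for rare execution and perception errors of comparable frequency. We construct a strategy, silent coordinated reciprocity ($\SC$), and prove that it is a friendly rival. We then prove that in the two-player game no memory-$n$ strategy is one, and neither is any strategy that, like $\CO$, looks at consistency alone. The construction uses each kind of error as a resource. A player's own execution errors give her a clock that the co-player cannot speed up. Her misperceptions give her a lottery that he cannot see.

\section*{Results}
\paragraph{Repeated social dilemmas with two kinds of error.}
In each round, each of $N\ge2$ players intends to cooperate ($C$) or to defect ($D$). With probability $\eps$ a player \emph{slips} and executes the other action. She notices her own slips. She also misreads the executed action of each co-player with probability $\mu$, and does not notice this. All errors are independent. A round is \emph{consistent} for a player if every action she perceives equals the one she executed.

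For $N=2$ we use the donation game, in which a cooperator pays $c>0$ to give the co-player $b>c$. For groups we use the public goods game, in which contributions $c$ are multiplied by $r\in(1,N)$ and shared equally. Payoffs and cooperation rates refer to executed actions. They are expected averages over the first $H$ rounds, and ``long-run'' refers to $H\to\infty$ at fixed error rates. Except in Theorem~\ref{t:blind}, we take $\mu=\kappa\eps$ with a fixed $\kappa>0$ and let $\eps\to0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $N$, $\kappa$ and the strategy under study, but not on its opponents.

A strategy $\sigma$ is a \emph{friendly rival} if, as the error rates tend to zero,
\begin{itemize}
\item[(F1)] its long-run cooperation rate in self-play tends to one, and
\item[(F2)] the largest long-run payoff advantage that a co-player can obtain over it tends to zero.
\end{itemize}
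If averages do not converge, we use the lower limit in (F1) and the upper limit in (F2). Co-players may know the error rates. As in refs.~\cite{yi,capri}, $\sigma$ itself must not depend on them. Without this requirement, Tit-for-Tat with forgiveness probability $\sqrt\eps$ would qualify.

\paragraph{Silent coordinated reciprocity.}
Put $k=N+1$. A $\SC$ player is either \emph{active} or \emph{withdrawn}. An active player keeps an index $\theta\in\{0,1,2\}$ and a score $s\in\{0,\dots,k-1\}$, starting from $(\theta,s)=(2,0)$. She acts and updates as follows.
\begin{center}
\begin{tabular}{cccl}
\toprule
Index & Intention & After a consistent round & After an inconsistent round\\
\midrule
$\theta=2$ & $C$ & $\theta=2$ & $\theta=0$\\
$\theta=0$ & $D$ & $\theta=1$ & $\theta=0$\\
$\theta=1$ & $D$ & $\theta=2$ & $\theta=2$, and $s$ rises by one\\
\bottomrule
\end{tabular}
\end{center}
If she slipped in the round, $\theta$ still follows the table, but $s$ is set to zero instead. We call a rise of the score an \emph{alarm}. When the score reaches $k$, she withdraws. A withdrawn player intends $D$ until she slips in two consecutive rounds, and then becomes active with $(\theta,s)=(0,0)$. The strategy thus has $3k+2=3N+5$ states, and eleven for two players. It does not depend on $\eps$, $\mu$ or the payoffs.

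The index is a short coordination counter, like those of $AoN_2$ and $\CO$, with one change. What the player sees at $\theta=1$ has no effect on her behavior unless it makes her withdraw. It is recorded only in the score.

\paragraph{Self-play and equilibrium analysis.}
Our main result is the following (all proofs not given here are in the Methods).

\begin{theorem}\label{t:main}
Fix $N\ge2$ and $\kappa>0$, and let $\mu=\kappa\eps$. As $\eps\to0$:
\begin{enumerate}
\item[(i)] In a group of $N$ $\SC$ players, the long-run frequency of rounds in which someone defects is $O(\eps)$.
\item[(ii)] Against any co-players, and for every $H\ge\eps^{-2}$, the expected fraction of the first $H$ rounds in which a $\SC$ player cooperates while someone else defects is $O(\eps^{1/(N+1)})$. The co-players may have unlimited memory, pool their information, and observe all executed actions without error.
\item[(iii)] For $N=2$, the long-run cooperation rate of $\SC$ against an unconditional cooperator ($ALLC$) is $O(\eps)$.
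\end{enumerate}
\end{theorem}

The reason lies in a separation of time scales. A score lasts about $1/\eps$ rounds before a slip clears it. In self-play an alarm takes two errors in quick succession, so $k$ alarms almost never accumulate. An exploiter, by contrast, must lead the player through $\theta=1$ each time he wants her to cooperate again. Each passage raises an alarm with probability at least $\mu$, whatever he does. If he could see these alarms, he would pause until her next slip. Since he cannot, sustained exploitation soon causes a withdrawal, which lasts about $1/\eps^2$ rounds.

\begin{corollary}\label{c:rival}
For $\mu=\kappa\eps$, $\SC$ is a friendly rival in every donation game and every public goods game. In a group of $\SC$ players, a unilateral deviation gains at most $O(\eps^{1/(N+1)})$ per round in the long run.
\end{corollary}
\begin{proof}
Part (i) gives (F1). A co-player earns more than a $\SC$ player only in rounds in which he defects and she cooperates, so part (ii) gives (F2). A deviator earns more than the payoff of full cooperation only in rounds in which he defects and someone else cooperates. Apply part (ii) to each of the other players, and compare with part (i).
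\end{proof}

The same argument applies to every prisoner's dilemma. Part (iii) adds the third criterion of Yi et al.\ \cite{yi}, which also motivates $\CO$ \cite{core}: unconditional cooperators cannot enter by neutral drift.

\paragraph{Evolutionary analysis.}
Consider the donation game and any finite-state competitor $\sigma$. Its long-run payoffs are rational functions of $\eps$, and we write $\pi(\cdot,\cdot)$ for their limits as $\eps\to0$. We use the replicator dynamics and the pairwise imitation process, as in ref.~\cite{core}. The fixation argument below is that of Murase and Baek \cite{capri}.

\begin{corollary}\label{c:evo}
With these limiting payoffs, $\sigma$ never grows against $\SC$ under the replicator dynamics while its share is at most $1/2$. In a $\SC$ population of any size $Z\ge2$, and for any selection strength $\beta\ge0$, a single $\sigma$ mutant fixes with probability at most $1/Z$.
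\end{corollary}
\begin{proof}
Put $A=b-c-\pi(\sigma,\SC)$. Corollary~\ref{c:rival} gives $\pi(\SC,\SC)=b-c$, $A\ge0$ and $\pi(\SC,\sigma)\ge b-c-A$. Also $\pi(\sigma,\sigma)\le b-c$. When $\sigma$ has share $x$, the payoff advantage of $\SC$ is therefore at least $(1-2x)A$. With $j$ mutants among $Z$ players, it is $d_j\ge(Z-2j)A/(Z-1)$. Since $\sum_{j\le i}(Z-2j)=i(Z-i-1)\ge0$ for $i<Z$, the fixation probability is
\[
\Bigl(1+\sum_{i=1}^{Z-1}e^{\beta(d_1+\dots+d_i)}\Bigr)^{-1}\le\frac1Z.\qedhere
\]
\end{proof}

\paragraph{Strategies that forget.}
No amount of good conduct lowers the score of a $\SC$ player. This is unavoidable. We allow finite-state strategies to randomize both their intentions and their updates. We call such a strategy \emph{forgetful} if there are an integer $n$ and a state $q_*$ with the following property: whatever happened before, $n$ consecutive rounds in which the player executes $C$ and perceives $C$ leave her in state $q_*$. Every memory-$n$ strategy is forgetful, whether deterministic or stochastic. So is $\CO$, for every threshold.

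\begin{theorem}\label{t:forget}
Let $N=2$ and $\mu=\kappa\eps$ with $\kappa>0$. If a forgetful finite-state strategy satisfies (F1), then some fixed finite-state opponent has a long-run payoff advantage over it that stays bounded away from zero as $\eps\to0$. In particular, no memory-$n$ strategy is a friendly rival, for any $n$.
\end{theorem}

The opponent waits until the strategy has almost certainly forgotten its past. He then stages an apparent misperception, on one side or the other with equal probability. By symmetry the ensuing quarrels nearly cancel, and he keeps the proceeds of the staged defections. The difficulty is that a real error near a staged one may start a quarrel whose length grows as $\eps\to0$.

\paragraph{Strategies that observe consistency alone.}
The second feature of $\SC$ is that it registers its own slips. A \emph{consistency strategy} is one whose intentions depend only on its earlier intentions, on which earlier rounds were consistent, and on private randomization. It may have infinitely many states. Examples are $WSLS$, $AoN_k$ and $\CO$.

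\begin{theorem}\label{t:blind}
Let $N=2$, and let $(\eps,\mu)$ tend to zero along any fixed ray, including either axis. No consistency strategy is a friendly rival. In particular, if there are perception errors but no execution errors, no strategy at all is a friendly rival.
\end{theorem}

Theorems~\ref{t:main} and~\ref{t:blind} together give an unexpected comparison. Perception errors alone rule out friendly rivalry between two players, and adding execution errors at any proportional rate restores it.

\section*{Discussion}
We have shown that friendly rivalry survives perception errors, but that it then needs a different kind of memory. Under execution errors, two rounds of recall suffice \cite{yi}. With misperceptions of comparable frequency, no number of rounds suffices, whereas an eleven-state summary does. This supports the case for summary strategies made by Zhang et al.\ \cite{core} in a strong form. It also identifies what $\CO$ lacks: a record that outlasts any run of cooperation, and attention to the player's own mistakes.

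Several ingredients have precedents. Punishing only after repeated suspicious outcomes is the idea of Radner's review strategies \cite{radner}. The value of keeping the evidence from the player under review was shown by Abreu, Milgrom and Pearce \cite{amp} and by Matsushima \cite{matsushima}. Rare transitions are central to the finite-memory tests of Hellman and Cover \cite{hellman}. Those constructions are calibrated to known signal probabilities. In $\SC$, the errors themselves set the length of the review and of the punishment.

The results are asymptotic, and their limits should be kept in mind. For two players our bound on exploitation is of order $\eps^{1/3}$, and it needs games of at least $\eps^{-2}$ rounds. At a fixed error rate we prove an approximate equilibrium, not an exact one. With no errors at all, a defector exploits $\SC$ in every third round, so the order of limits matters. Corollary~\ref{c:evo} does not exclude neutral mutants, and we assume that the internal state is stored reliably. It remains open how few states a friendly rival needs, and how fast its losses can vanish.

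\section*{Methods}
Throughout, the error rates are small. A round is \emph{noisy} if some slip or misperception occurs in it, and \emph{clean} otherwise. Rounds are noisy independently, each with probability $O(\eps)$. A clean round is consistent either for all players or for none.

\paragraph{Synchronization.}
\begin{lemma}\label{l:sync}
In a group of $\SC$ players the following hold.
\begin{enumerate}
\item[(a)] After three clean rounds, all active players have the same index. This persists, without alarms, while rounds stay clean. If nobody is withdrawn, all have $\theta=2$ after two further clean rounds.
\item[(b)] If all players are active with $\theta=2$ at the start of round $u$, and rounds $u+1,\dots,t$ are clean, then there is no alarm in rounds $u,\dots,t$.
\item[(c)] An alarm in round $t$ requires one of the rounds $t-2,t-1,t$ to be noisy. Two alarms of the same player are at least three rounds apart.
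\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\Theta$ be the set of indices of the active players. Nobody becomes active in a clean round. Such a round takes $\Theta=\{0,1\}$ to $\{1,2\}$, takes $\{1,2\}$ and $\{0,1,2\}$ to a subset of $\{0,2\}$, and takes $\{0,2\}$ to $\{0\}$. Players with a common index update it alike. If this index is $1$, everybody defects, so there is no alarm. The last claim follows from the table.

(b) After round $u$ we have $\Theta\subseteq\{0,2\}$. Hence the index $1$ can appear only once it is common to all players, and then it raises no alarm.

(c) Suppose that player $i$ has an alarm in round $t$ and that the three rounds are clean. She had $\theta=0$ in round $t-1$, and that round was consistent, so everybody defected in it. In round $t$ some player $j$ cooperates. He therefore had $\theta=1$ in round $t-1$ and $\theta=0$ in round $t-2$, and everybody defected in round $t-2$ as well. But then $i$ had index $0$ or $1$ in the consistent round $t-2$, and so index $1$ or $2$ in round $t-1$. This is a contradiction. Finally, an index needs at least three rounds to return to $1$.
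\end{proof}

\paragraph{Proof of Theorem~\ref{t:main}(i).}
Let $\omega$ be the state in which all players have $(\theta,s)=(2,0)$. Divide play into alternating phases. A \emph{calm} phase runs from $\omega$ to the first withdrawal. A \emph{recovery} phase runs from there to the next visit to $\omega$.

\emph{Calm phases are long.} Treat the rounds before a calm phase as clean rounds spent in $\omega$. An alarm in round $t$ of the phase requires two noisy rounds in $[t-7,t]$. Indeed, Lemma~\ref{l:sync}(c) gives a noisy round $u\in[t-2,t]$. If it were the only one, part (a) would give $\theta=2$ for everybody at the start of round $u$, and part (b) would exclude the alarm.

Suppose that the phase ends in round $t$ with the withdrawal of player $i$. She then has alarms in rounds $t_1<\dots<t_k=t$, with no slip of her own in between. Put $\ell_j=t_j-t_{j-1}\ge3$. The following events must all occur.
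\begin{itemize}
\item The interval $[t_1-7,t_1]$ contains two noisy rounds. This has probability $O(\eps^2)$.
\item For each $j\geq2$ with $\ell_j<8$, the interval $[t_j-2,t_j]$ contains a noisy round. This has probability $O(\eps)$.
\item For each $j\geq2$ with $\ell_j\ge8$, the interval $[t_j-7,t_j]$ contains two noisy rounds, and $i$ does not slip in the $\ell_j-8$ rounds before it. This has probability $O(\eps^2)(1-\eps)^{\ell_j-8}$.
\end{itemize}
These events concern disjoint sets of rounds, so they are independent. Summing over each of the $k-1$ gaps gives a factor $O(\eps)$ per gap. The phase therefore ends in round $t$ with probability $O(\eps^{k+1})$, uniformly in $t$, and its mean length is $\Omega(\eps^{-k-1})$.

\emph{Recovery phases are shorter.} From any state, consider three clean rounds followed by $2N$ segments of $\lceil1/\eps\rceil$ rounds each. We prescribe all the errors in these segments.

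In segment $i\le N$, there is no error if player $i$ is active. If she is withdrawn, any active players cycle together through the indices $0,1,2$. Let her slip twice in succession, starting in a round in which their index is $0$. They stay at index $0$, no alarm occurs, and she joins them at index $0$. There are $\Omega(1/\eps)$ admissible starting rounds, and the absence of other errors has probability $\Omega(1)$. Each of these segments thus goes as prescribed with probability $\Omega(\eps)$.

Now everybody is active. In segment $N+i$, let player $i$ slip once, more than five rounds from either end. This has probability $\Omega(1)$. It clears her score, and by Lemma~\ref{l:sync}(a,b) it raises no alarm. The final state is $\omega$.

From any state, $\omega$ is thus reached within $O(1/\eps)$ rounds with probability $\Omega(\eps^N)$. The mean length of a recovery phase is $O(\eps^{-N-1})$.

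By the renewal-reward theorem, recovery phases occupy a fraction $O(\eps^{k-N})=O(\eps)$ of all rounds. In a calm phase, everybody cooperates unless the current round or one of the five before it is noisy. Such rounds have frequency $O(\eps)$. \qed

\paragraph{Proof of Theorem~\ref{t:main}(ii).}
Call a round a \emph{probe} if the focal player has $\theta=1$ and does not slip. Consider a round in which she cooperates and someone else defects. Either she makes an error in it, or her index falls from $2$ to $0$. Between two such falls there is a round with $\theta=1$, which is a probe or contains a slip. Her errors have frequency $O(\eps)$, so it suffices to bound the frequency of probes.

Divide time into \emph{cycles}, each of which begins with the player active and $s=0$. A cycle ends with her first slip, unless she withdraws before that. In that case it ends when she becomes active again. Condition on the past at the start of a cycle. Let $\Lambda$ be its length and $w$ the probability that it contains a withdrawal. The first slip takes $1/\eps$ rounds on average, and a withdrawal lasts $\eps^{-1}+\eps^{-2}$ rounds on average. Hence
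\begin{equation}\label{e:length}
2\,\E\Lambda\ge\eps^{-1}+w\,\eps^{-2}.
\end{equation}

Draw her misperceptions in probes from a separate, independent supply. Define the \emph{shadow play} as the play up to her first slip, against the same co-players, if she never withdrew. What she perceives in a probe does not affect her index. The executed actions in the shadow play, and its number $S$ of probes, are therefore independent of the separate supply. Given the shadow play, its probes are inconsistent independently, each with probability at least $\mu$. This is because she defects in a probe, and perceives any given co-player as cooperating with probability $\mu$ or $1-\mu$.

The real play agrees with the shadow play up to the $k$-th inconsistent probe. If there is such a probe, she withdraws there. Let $S'$ be the real number of probes in the cycle, and put $x=\min(S\mu,1)$. Given the shadow play, the mean of $S'$ is at most $\min(S,k/\mu)\le kx/\mu$.

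If $x>\eps^{1/k}$, put $m=\min(S,\lfloor1/\mu\rfloor)$. Then $m\ge x/(2\mu)\ge k$. Given the shadow play, the probability of a withdrawal is at least
\[
\binom mk\mu^k(1-\mu)^{m-k}\ge\frac14\Bigl(\frac{x}{2k}\Bigr)^k .
\]
Thus $\E[x^k;\,x>\eps^{1/k}]\le4(2k)^kw$. On this event $x\le\eps^{1/k-1}x^k$, and so, by \eqref{e:length},
\[
\E S'\le\frac k\mu\,\eps^{1/k}\Bigl(1+4(2k)^k\frac w\eps\Bigr)=O(\eps^{1/k})\,\E\Lambda .
\]
Sum this over the cycles that begin in the first $H$ rounds. The last of them ends, at the latest, with the first two consecutive slips after round $H$. Their expected total length is therefore at most $H+2\eps^{-2}\le3H$. The expected number of probes is $O(\eps^{1/k})H$. \qed

\paragraph{Proof of Theorem~\ref{t:main}(iii).}
In clean rounds against $ALLC$, the index rests at $0$ or at $2$. A misperception at index $2$ sends it to $0$. A misperception at index $0$ sends it to $1$, and the next clean round raises an alarm and returns it to $2$. Take $2k$ segments of $\lceil1/\eps\rceil$ rounds. With probability $\Omega(1)$, each contains exactly one error, namely a misperception by the $\SC$ player in neither its first nor its last round. From any active state this produces a withdrawal. Active spells therefore have mean length $O(1/\eps)$, while withdrawals have mean length at least $\eps^{-2}$. During a withdrawal she cooperates only by slipping. \qed

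\paragraph{Proof of Theorem~\ref{t:forget}.}
Let $\sigma$ be forgetful, with state set $Q$, and suppose that it satisfies (F1). The payoff advantage of player~2 is $b+c$ times the cooperation rate of player~1 minus that of player~2. We show that this difference can be kept at $\Omega(1)$.

\emph{Step 1: self-play.} Let $X_t\in Q^2$ be the pair of states at the start of round $t$, let $M$ be its transition matrix, and put $\omega=(q_*,q_*)$. From any state, with probability at least $(\eps/2)^{2n}$, both players execute and perceive $C$ for $n$ rounds. Hence $\omega$ is reached in mean time $O(\eps^{-2n})$, and there is a unique stationary distribution $v$. By (F1) and forgetfulness, $v(\omega)\to1$, and so $\sigma$ intends $C$ with probability one in state $q_*$. Since $v(\omega)$ is a rational function of $\eps$,
\begin{equation}\label{e:omega}
1-v(\omega)=O(\eps).
\end{equation}
We use the standard cycle formula: an excursion from a recurrent state $x$ visits $y$ on average $v(y)/v(x)$ times.

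\emph{Step 2: the effect of one trick.} Player~2 runs a private copy of $\sigma$ and normally follows it. From now on, $X_t$ consists of the states of player~1 and of this copy. In a \emph{trick} round he does one of two things, each with probability $1/2$.
\begin{itemize}
\item[(A)] He intends the opposite of the copy's intention, and tells the copy that it executed the opposite of what he really executed.
\item[(B)] He tells the copy the opposite of what he perceived.
\end{itemize}
For $X_t$, (A) is an ordinary round except that player~1 misperceives with probability $1-\mu$. Likewise, (B) is an ordinary round except that the copy misperceives with probability $1-\mu$. The transition matrix $\widetilde M$ of a trick is thus symmetric under exchange of the two players, and $|\widetilde M-M|\le M/\mu$ entrywise.

Let $f_1(x)$ be the probability that player~1 executes $C$ in state $x$, minus the probability that the copy does. Let $f_2(x)=1-\mathbf 1\{x=\omega\}/v(\omega)$. Both functions are bounded by one and have mean zero under $v$. By \eqref{e:omega}, $\sum_xv(x)|f_i(x)|=O(\eps)$. Let $g_i(x)$ be the expected sum of $f_i$ along the $M$-chain from $x$, up to but excluding its first visit to $\omega$. Then $g_i=f_i+Mg_i$ and $|g_i|=O(\eps^{-2n})$. Put $\Delta_i=(\widetilde M-M)g_i$. The function $\Delta_1$ changes sign when the players are exchanged.

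For recurrent $x$, the difference $g_i(y)-g_i(x)$ is the expected sum of $f_i$ from $y$ until $x$ is reached. The cycle formula gives
\[
v(x)\sum_yM(x,y)\,|g_i(y)-g_i(x)|\le\sum_zv(z)|f_i(z)|=O(\eps).
\]
The rows of $\widetilde M-M$ sum to zero. Dividing by $\mu$ and summing over $x$, we obtain
\begin{equation}\label{e:delta}
\sum_xv(x)|\Delta_i(x)|=O(1).
\end{equation}

\emph{Step 3: the opponent.} Put $L=n(4n+1)$, and let $B$ be a large integer to be fixed below. Player~2 repeats the following cycle. He waits for $L$ consecutive rounds in which he executes and perceives $C$. Let $\tau$ be the round after this run. He draws $U$ uniformly from $\{1,\dots,B\}$ and plays a trick in round $\tau+U$, which ends the cycle. This is a finite-state strategy that does not depend on $\eps$.

From $\omega$, with probability at least $1/2$, the next $L$ rounds are clean and mutually cooperative. Hence a cycle visits $\omega$ on average at most $2(L+1)$ times up to round $\tau$, and at most $2(L+1)+B$ times in all.

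\emph{Step 4: the state at the trick.} Condition on the past at the start of a cycle. Write the law of $X_{\tau+U}$ as $\nu=\nu_1+\nu_2+\nu_3$, according to three cases.

The part $\nu_1$ covers the case in which $\omega$ is visited in $[\tau,\tau+U]$. Conditioning on the first such visit shows that $\nu_1$ is a mixture, of total weight at most one, of the laws $M^j(\omega,\cdot)$. These are symmetric under exchange, and $v(\omega)M^j(\omega,x)\le v(x)$. Thus $\nu_1$ is symmetric and $\nu_1\le2v$.

The part $\nu_2$ covers the case in which the cycle visits $\omega$ before $\tau$, but not in $[\tau,\tau+U]$. Round $\tau+U$ then lies in an excursion from $\omega$ that began before $\tau$. Imagine the chain continued under $M$. The variable $U$ is independent of this chain and takes each value with probability $1/B$. So $\nu_2(x)$ is at most $1/B$ times the expected number of visits to $x$ in all such excursions. By Step~3 and the cycle formula, $\nu_2\le4(L+1)v/B$.

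The part $\nu_3$ covers the remaining case, in which the cycle does not visit $\omega$ up to round $\tau+U$. Split the run of $L$ rounds into $4n+1$ blocks of length $n$. Every block contains a misperception, for otherwise forgetfulness would lead to $\omega$. For a given starting round this has probability $O(\eps^{4n+1})$, independently of the past. The run starts before the first visit to $\omega$, so there are on average $O(\eps^{-2n})$ possible starting rounds. Hence $\nu_3$ has total mass $O(\eps^{2n+1})$.

Combine these bounds with \eqref{e:omega}, \eqref{e:delta} and $|\Delta_i|=O(\eps^{-2n})$. The part $\nu_1$ contributes nothing to the mean of $\Delta_1$, by symmetry. For a large enough $B$, chosen independently of $\eps$, we get
\begin{equation}\label{e:nu}
\Bigl|\sum_x\nu(x)\Delta_1(x)\Bigr|\le\frac18+O(\eps),\qquad
\sum_x\nu(x)|\Delta_2(x)|=O(1),\qquad \nu(\omega)=1-O(\eps).
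\end{equation}

\emph{Step 5: accounting.} Telescoping $g_i=f_i+Mg_i$ along the play gives
\begin{equation}\label{e:tele}
\E\sum_{t\le H}f_i(X_t)=\E\sum_{\text{tricks }t\le H}\Delta_i(X_t)+o(H)
\end{equation}
as $H\to\infty$ at fixed $\eps$. Let $K$ be the expected number of cycles begun in the first $H$ rounds. Including the trick of the last cycle changes the right side of \eqref{e:tele} by $o(H)$.

For $i=2$, the left side is $H$ minus $1/v(\omega)$ times the expected number of visits to $\omega$. That number is $O(K)$ by Step~3, and the right side is $O(K)+o(H)$ by \eqref{e:nu}. Hence $K=\Omega(H)$ for large $H$.

For $i=1$, equations \eqref{e:nu} and \eqref{e:tele} show that the copy cooperates at most $(1/8+O(\eps))K+o(H)$ times more often than player~1, in expectation. Player~2 executes the same action as the copy, except in tricks of type (A), where he executes the opposite. Since $\nu(\omega)=1-O(\eps)$, this saves him $1/2-O(\eps)$ cooperations per cycle. Player~1 therefore cooperates at least $K/4-o(H)$ times more often than player~2. \qed

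\paragraph{Proof of Theorem~\ref{t:blind}.}
Suppose that a consistency strategy $\sigma$ satisfies (F1). Fix a nonzero point $(\eps',\mu')$ on the ray, with both rates below $1/2$, at which the long-run rate of intended cooperation in self-play exceeds $3/4$. We let player~2 simulate these error rates when the true rates $(\eps,\mu)$ are smaller.

Encode actions as bits, and add modulo two. In a given round, let $e_i$ and $p_i$ indicate a slip and a misperception by player $i$. If the intentions are $a_1$ and $a_2$, player $i$ finds the round inconsistent exactly when
\[
a_1\oplus a_2\oplus e_1\oplus e_2\oplus p_i=1 .
\]
Player~2 runs a copy of $\sigma$. In each round he draws independent bits $e_1',e_2',p_1',p_2'$, with probabilities chosen so that $e_i\oplus e_i'$ has rate $\eps'$ and $p_i\oplus p_i'$ has rate $\mu'$. He intends the copy's intention plus $z=e_1'\oplus e_2'\oplus p_1'$. He gives the copy his own inconsistency bit plus $p_1'\oplus p_2'$.

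Player~1 and the copy then receive exactly the bits of self-play with errors $e_i\oplus e_i'$ and $p_i\oplus p_i'$. Their intentions have the law of self-play at $(\eps',\mu')$. Let $\rho$ be their common rate of intended cooperation over the first $H$ rounds, so that $\rho>3/4$ for large $H$. The bit $z$ is independent of the current intentions. Hence the cooperation rate of player~1 exceeds that of player~2 by
\[
(1-2\eps)\Pr(z=1)\,(2\rho-1).
\]
As $(\eps,\mu)\to0$, $\Pr(z=1)$ tends to $\tfrac12\bigl[1-(1-2\eps')^2(1-2\mu')\bigr]>0$. Thus (F2) fails.

Finally, if $\eps=0$, a player's intention and her consistency bit determine everything that she observes. Every strategy is then a consistency strategy. \qed

\end{document}
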